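# Optimal Distribution-Free Estimation of the Population Spectrum from Random Kernel Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The eigenvalues of a kernel operator, or of a covariance matrix, determine the effective dimension of the data, the error of principal component analysis and the kernel entropy. When the rank $d$ is comparable to the sample size $n$, the sample eigenvalues are strongly biased, and the known corrections need a model for the data. In this paper, we determine what is possible without a model. For every bounded kernel and every distribution, an explicit estimator recovers the whole spectrum with $\ell_1$ error $O(\sqrt{d/(n\log n)}+n^{-1/3+\gamma})$, for any fixed $\gamma>0$. This is minimax optimal up to constants for $d/\log d\le n\le d^{3-\eta}$, for any fixed $\eta>0$. In particular, distribution-free consistent estimation is possible exactly when $n\log n/d\to\infty$. The proof uses a statistic that has bounded differences and whose mean depends on the spectrum alone. As a case study, we find the minimax rate for the von Neumann entropy of the kernel operator, the logarithm of the Vendi score.

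## 1 INTRODUCTION

Many quantities in kernel methods and multivariate statistics are functions of the population spectrum. Examples are the residual of Kernel PCA, the degrees of freedom of ridge regression, and the kernel entropy used to measure diversity (Bach, 2023; Friedman & Dieng, 2023). In practice they are computed from the eigenvalues of the kernel matrix. These are accurate one at a time (Koltchinskii & Giné, 2000; Shawe-Taylor et al., 2005), and refined expansions are now available (Bae & Polonik, 2026; Stankewitz & Wahl, 2026). However, when the spectrum is spread over many directions, the small individual errors add up to a large one.

Two lines of work correct this bias. The first assumes that the data are linear images of vectors with independent coordinates. One can then invert the Marchenko–Pastur equation (El Karoui, 2008; Ledoit & Wolf, 2015), or estimate spectral moments, which works even for $n=o(d)$ (Kong & Valiant, 2017). The Marchenko–Pastur equation already fails for elliptical distributions (El Karoui, 2009). The second line treats discrete distributions, where any two feature vectors are equal or orthogonal. There, of order $d/\log d$ samples are necessary and sufficient (Valiant & Valiant, 2011; Han et al., 2018). These estimators count repeated observations, and a general sample has none. To our knowledge, it has remained open how many samples are needed for an arbitrary distribution.

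In this paper, we settle this question by showing that the general problem has the same rates as the discrete one. We start from the approach of (Reyhani et al., 2011), who delete one sample, control the effect on the spectrum by interlacing, and apply the bounded difference inequality. Applied to the kernel matrix, this gives concentration around a mean that depends on the distribution in an unknown way. We apply the same deletion argument to a *product* of rank-one perturbations of the identity. One sample still has a bounded effect on the trace, and the mean becomes an explicit function of the population spectrum.

Section 2 recalls the earlier results that we use and compare with. Section 3 constructs the estimator and proves its optimality. Section 4 treats the kernel entropy as a case study.

## 2 PREVIOUS RESULTS

We work throughout under the following assumption.

**Assumption 1.** *The samples $x_1,\dots,x_n$, $n\ge2$, are drawn independently from an arbitrary distribution $P$. The kernel is $k(x,y)=\langle\phi(x),\phi(y)\rangle$, where $\phi$ is a measurable map into a separable real Hilbert space, and $k(x,x)\le1$.*

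We write $\phi_i=\phi(x_i)$, $G_{ij}=k(x_i,x_j)$ and $K_n=G/n$. The kernel operator
$$Tf(\cdot)=\int k(x,\cdot)f(x)\,dP(x)$$
has the same nonzero eigenvalues as $\Sigma=\mathbb E\,\phi_1\phi_1^*$. We denote them by $\lambda_1\ge\lambda_2\ge\cdots$, so that $\sum_i\lambda_i\le1$. Finite spectra are padded with zeros. The loss of an estimator is $\|\hat\lambda-\lambda\|_1=\sum_i|\hat\lambda_i-\lambda_i|$. The letters $c,C$ denote positive absolute constants, and $C_\gamma$ depends only on $\gamma$.

The standard distribution-free result concerns the sample eigenvalues.

**Theorem 2.1** (Rosasco et al., 2010). *Under Assumption 1, with probability at least $1-2e^{-u}$,*
$$\sum_i(\lambda_i(K_n)-\lambda_i)^2\le 8u/n .$$

If $T$ has rank at most $d$, this gives an expected $\ell_1$ error $O(\sqrt{d/n})$. The sample eigenvalues cannot succeed with $n=o(d)$: at most $n$ of them are nonzero, so their error on the flat spectrum $\lambda_i=1/d$ is at least $1-n/d$.

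We call $k(x,y)=\mathbf 1\{x=y\}$ on $\{1,\dots,d\}$ the *discrete case*. There, $\lambda$ is the sorted vector of probabilities, and the optimal rates are known.

**Theorem 2.2** (Han et al., 2018). *Let $d\ge2$ and $n\ge d/\log d$. In the discrete case, the minimax value of $\mathbb E\|\hat\lambda-\lambda\|_1$ is of order*
$$\sqrt{\frac d{n\log n}}+\min\Big\{\sqrt{\frac dn},\,n^{-1/3}\Big\},$$
*where the second term is determined up to factors $n^{\pm\gamma}$, for any fixed $\gamma>0$. In particular, it is at least $c\sqrt{d/(n\log n)}$.*

**Theorem 2.3** (Wu & Yang, 2016; see also Jiao et al., 2015). *Let $d\ge2$ and $n\ge d/\log d$. In the discrete case, the minimax mean squared error for the entropy $\sum_i\lambda_i\log(1/\lambda_i)$ is of order*
$$\Big(\frac d{n\log d}\Big)^2+\frac{\log^2d}n .$$

The lower bounds in these two theorems apply to the general problem, since it contains the discrete one. The upper bounds do not. Their proofs use the count of each symbol to locate its probability, which is possible because the eigenvectors are known and every sample is one of them. The next section gives an estimator that needs no eigenvectors.

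## 3 RESULTS

Our main result is Theorem 3.1. It is motivated by the following observation. Take the linear kernel with $n=d$, and let the data be uniform either on the unit sphere or on an orthonormal basis. The population spectrum is the same in both cases. Yet the eigenvalues of $G$ follow the Marchenko–Pastur law in the first case, and the Poisson law in the second. By contrast, for distinct indices and every distribution, independence gives
$$\mathbb E\,G_{i_1i_2}G_{i_2i_3}\cdots G_{i_ri_1}=\operatorname{tr}\Sigma^r. \tag{1}$$
Kong & Valiant (2017) average these products over increasing indices, and bound the variance for each $r$ in the independent coordinate model. We show that, for every distribution, a suitable sum over all lengths $r$ is insensitive to each sample.

**Theorem 3.1** (Distribution-free spectrum estimation). *Fix $\gamma\in(0,1/3)$. There is an estimator $\hat\lambda$, depending only on $K_n$ and $\gamma$, with the following property. Under Assumption 1, for every $u\ge1$, with probability at least $1-3e^{-u}$,*
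$$\|\hat\lambda-\lambda\|_1\le C_\gamma\sum_i\min\Big\{\lambda_i,\sqrt{\frac{\lambda_i}{n\log n}}\Big\}+C_\gamma\sqrt u\;n^{-1/3+\gamma}. \tag{2}$$

The proof needs a statistic, the bounded difference inequality, and an inversion formula. Let $m=n/2$, let $N$ be Poisson with mean $m$, and put $w_t=\mathbb P\{N\ge t\}$.

**Definition 1** (Cycle polynomial). *Let $G_+$ be the strictly upper triangular part of $G$, and $W=\operatorname{diag}(w_1,\dots,w_n)$. For $z\in\mathbb C$, the cycle polynomial and its population counterpart are*
$$A_n(z)=\frac1m\operatorname{tr}\big[(I-zG_+)^{-1}WG\big],$$
$$A(z)=\sum_i\frac{e^{mz\lambda_i}-1}{mz}=\sum_{j\ge0}\frac{(mz)^j\operatorname{tr}\Sigma^{j+1}}{(j+1)!}.$$

Since $G_+$ is nilpotent, $A_n$ is a polynomial with real coefficients. The use of $G_+$ to sum over increasing cycles is due to (Kong & Valiant, 2017). For an entire function $a$, we set
$$\|a\|_D=\sup\{|a(z)|:\ |1+z|\le1+1/n\}.$$

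**Theorem** (Efron–Stein and bounded difference inequalities; Boucheron et al., 2013). *Let $Y$ be a bounded function of independent $x_1,\dots,x_n$ with values in a Hilbert space. If $Y^{(i)}$ does not depend on $x_i$, then*
$$\mathbb E\|Y-\mathbb EY\|^2\le\sum_i\mathbb E\|Y-Y^{(i)}\|^2 .$$
*If replacing any one sample changes $Y$ by at most $b$ in norm, then $\mathbb E\|Y-\mathbb EY\|^2\le nb^2$, and for $u\ge1$,*
$$\mathbb P\{\|Y-\mathbb EY\|>2b\sqrt{nu}\}\le e^{-u}.$$

The variance bounds are the scalar inequality summed over coordinates. The tail bound follows by applying the scalar bounded difference inequality to $\|Y-\mathbb EY\|$. The constant $b$ must be deterministic, so we use the deletion argument of (Reyhani et al., 2011) but not their data-dependent bounds.

**Lemma 1** (Effect of one sample). *Under Assumption 1, replacing one sample changes $A_n$ by at most $11/n$ in the norm $\|\cdot\|_D$. Moreover, $\|\mathbb EA_n-A\|_D\le11/n$.*

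**Proof.** On the complexified feature space, let $V_i=I+z\phi_i\phi_i^*$. Expanding the product gives
$$S_t(z):=\frac1z\operatorname{tr}(V_1\cdots V_t-I)=\sum_{r\ge1}z^{r-1}\sum_{i_1<\dots<i_r\le t}G_{i_1i_2}\cdots G_{i_ri_1}.$$
In $\operatorname{tr}(G_+^{r-1}WG)$, each increasing cycle of length $r$ appears with weight $w_{i_r}$. Hence
$$A_n=\frac1m\sum_{t=1}^nw_t(S_t-S_{t-1})=\frac1m\sum_{t=1}^n\mathbb P\{\min(N,n)=t\}\,S_t. \tag{3}$$

For $i\le t$, let $S_t^{(i)}$ be obtained by deleting the factor $V_i$. The deletion changes the product by an operator of rank at most one, and
$$S_t-S_t^{(i)}=\langle\phi_i,\;V_{i+1}\cdots V_tV_1\cdots V_{i-1}\phi_i\rangle. \tag{4}$$
Each $V_l$ is normal, with spectrum in $\{1,\,1+z\|\phi_l\|^2\}$. The second number is a convex combination of $1$ and $1+z$, so
$$\|V_l\|\le\max\{1,|1+z|\}.$$
Thus (4) has modulus at most $(1+1/n)^{n-1}\le e$ on the disc $|1+z|\le1+1/n$. By (3), a replacement changes $A_n$ by at most $2e/m\le11/n$.

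By (1), $\mathbb ES_t=\sum_i((1+z\lambda_i)^t-1)/z$. Therefore
$$\mathbb EA_n(z)=\frac1m\sum_{t=1}^nw_t\sum_i\lambda_i(1+z\lambda_i)^{t-1}.$$
The same sum over all $t\ge1$ equals $A(z)$, because $\mathbb E(1+z\lambda_i)^N=e^{mz\lambda_i}$. Markov's inequality gives $w_t\le2^{-t}e^m$. On the disc, the omitted terms are therefore at most
$$\frac{e^m}m\sum_{t>n}2^{-t}\Big(1+\frac1n\Big)^{t-1}\le\frac{4e}n\Big(\frac{\sqrt e}2\Big)^n\le\frac{11}n .\qquad\square$$

**Remark 3.1.** *If $k(x,x)=1$ and $|1+z|=1$, the product $V_1\cdots V_t$ is unitary. Its eigenvalues before and after a deletion interlace on the unit circle, which is the counterpart of Cauchy's lemma for kernel matrices. We need only the change in the trace, which (4) gives exactly. For real $z>0$, the same product appears in the algorithm of (Oja, 1982).* ◁

We next recover $\lambda$ from $A$. Represent the spectrum by a stack of discs in the plane,
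$$Q(y)=\#\{i:\ m\lambda_i>|y|^2\},\qquad y\in\mathbb R^2 .$$
Let $\mathcal Ff(y)=\pi^{-1}\int_{\mathbb R^2}e^{2\mathrm i\langle\xi,y\rangle}f(\xi)\,d\xi$. This transform is unitary on $L^2(\mathbb R^2)$ and is its own inverse on even functions. For an entire function $a(z)=\sum_ja_jz^j$, put
$$\mathcal Ba(x)=\sum_{j\ge0}a_j\frac{(-x)^j}{j!}.$$
With the Bessel function $J_0(2\sqrt s)=\sum_j(-s)^j/(j!)^2$, the indicator of the centered disc of radius $r$ has transform
$$\int_0^{r^2}J_0(2|\xi|\sqrt t)\,dt=\sum_{j\ge0}\frac{(-|\xi|^2)^jr^{2j+2}}{j!\,(j+1)!}.$$
Summing over the discs gives
$$\mathcal FQ(\xi)=m\,\mathcal BA(|\xi|^2). \tag{5}$$

So the cycle polynomial estimates the Fourier transform of $Q$. We invert it with a frequency cutoff, as in kernel deconvolution (Stefanski & Carroll, 1990). The planar picture of Poisson mixtures is familiar in quantum optics (Cahill & Glauber, 1969). For discrete distributions, Bessel functions were used by (Orlitsky et al., 2016), and generating functions on a disc by (Polyanskiy & Wu, 2019).

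Fix a smooth $\psi:\mathbb R\to[0,1]$ supported in $[-1,1]$, with $\psi(0)=1$. Set
$$L=1+\gamma\log n,\qquad R=n^{1/3},\qquad \mathcal Ra=m\,\mathcal F\big[\psi(|\xi|^2/L)\,\mathcal Ba(|\xi|^2)\big].$$

**Definition 2** (The estimator). *Let*
$$\hat Q(y)=\begin{cases}\mathcal RA_n(y),&|y|\le R,\\ \#\{i:\ m\lambda_i(K_n)>|y|^2\},&|y|>R,\end{cases}$$
*which is a real function, and for $i\ge1$ let*
$$\hat\lambda_i=\frac1{\pi m}\operatorname{area}\{y:\ \hat Q(y)>i-\tfrac12\}.$$

To control the noise, write $\zeta=\frac12+\mathrm i\tau$ and define the Hilbert norm
$$\|a\|_*^2=\int_{\mathbb R}|a(-1/\zeta)|^2\min\{1,R^2/|\zeta|^2\}\,d\tau .$$
The point $z=-1/\zeta$ satisfies $|1+z|=1$. Hence
$$\|a\|_*\le2\sqrt R\,\|a\|_D. \tag{6}$$

**Lemma 2** (Stability of the inversion). *For every entire function $a$,*
$$\int_{|y|\le R}|\mathcal Ra(y)|\,dy\le C_\gamma\,m\,n^\gamma\|a\|_* .$$

**Proof.** Let $g(x)=e^{-x/2}\mathcal Ba(x)\mathbf 1\{x>0\}$. Since $\sum_j|a_j|2^{j+1}<\infty$, we can integrate term by term:
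$$\int g(x)e^{-\mathrm i\tau x}dx=\sum_j(-1)^ja_j\zeta^{-j-1}=\frac{a(-1/\zeta)}\zeta .$$
Split $g=g_0+g_1$, where $g_0$ contains the frequencies $\tau$ with $|\zeta|\le R$. As $|\zeta|^2=\frac14+\tau^2$, Plancherel's theorem gives
$$\|g_0\|_2+\|g_0'\|_2+R\|g_1\|_2\le C\|a\|_* .$$

Let $h(x)=e^{x/2}\psi(x/L)$ and $f_l(\xi)=h(|\xi|^2)g_l(|\xi|^2)$ for $l=0,1$. Then $\mathcal Ra=m\mathcal F(f_0+f_1)$. We have $|h|,|h'|\le Ce^{L/2}$, and $|\xi|\le\sqrt L$ on the support of $f_l$. Using $\int_{\mathbb R^2}F(|\xi|^2)\,d\xi=\pi\int_0^\infty F$, we obtain
$$\|f_0\|_2+\|\nabla f_0\|_2+R\|f_1\|_2\le C\sqrt L\,e^{L/2}\|a\|_* .$$
Now apply the Cauchy–Schwarz inequality, with weight $1+|y|^2$ for $f_0$ and weight $1$ for $f_1$, followed by Plancherel's theorem:
$$\int_{|y|\le R}|\mathcal Ff_0|\le\sqrt{\pi\log(1+R^2)}\,\big(\|f_0\|_2+\|\nabla f_0\|_2\big),$$
$$\int_{|y|\le R}|\mathcal Ff_1|\le\sqrt\pi\,R\|f_1\|_2 .$$
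The claim follows from $\sqrt{L\log n}\;e^{L/2}\le C_\gamma n^\gamma$. □

**Proof of Theorem 3.1.** The set $\{Q>i-\frac12\}$ has area $\pi m\lambda_i$. Since $Q(y)$ is an integer, at most $2|\hat Q(y)-Q(y)|$ of the levels $i-\frac12$ lie between $Q(y)$ and $\hat Q(y)$. Therefore
$$\|\hat\lambda-\lambda\|_1\le\frac2{\pi m}\int|\hat Q-Q|\le\frac2{\pi m}(I_1+I_2+I_3), \tag{7}$$
where
$$I_1=\int_{\mathbb R^2}|\mathcal RA-Q|,\qquad I_2=\int_{|y|\le R}|\mathcal R(A_n-A)|,\qquad I_3=\int_{|y|>R}|\hat Q-Q| .$$

*Smoothing error.* By (5), $\mathcal RA=Q*\kappa_L$. Here $\kappa_L(y)=L\kappa(\sqrt L\,y)$, and $\kappa=\pi^{-1}\mathcal F[\psi(|\cdot|^2)]$ is a Schwartz function with integral one. A disc $B_r$ of radius $r$ and its translate by $v$ have a symmetric difference of area at most $\min\{2\pi r^2,4r|v|\}$. Integrating against $|\kappa_L(v)|$ gives
$$\|\mathbf 1_{B_r}*\kappa_L-\mathbf 1_{B_r}\|_{L^1}\le C\min\{r^2,r/\sqrt L\}. \tag{8}$$
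Summing over $r=\sqrt{m\lambda_i}$, we get
$$I_1/m\le C\sum_i\min\big\{\lambda_i,\sqrt{\lambda_i/(mL)}\big\}.$$

*Noise.* By Lemma 1 and (6), one replacement changes $A_n$ by at most $22\sqrt R/n$ in the norm $\|\cdot\|_*$. The same bound holds for $\|\mathbb EA_n-A\|_*$. By the bounded difference inequality, with probability at least $1-e^{-u}$,
$$\|A_n-A\|_*\le C\sqrt{uR/n}=C\sqrt u\;n^{-1/3}.$$
Lemma 2 then gives $I_2/m\le C_\gamma\sqrt u\,n^{-1/3+\gamma}$.

*Large eigenvalues.* Both $\lambda_i$ and $\lambda_i(K_n)$ are at most $1/i$. So only indices $i\le m/R^2\le n^{1/3}$ contribute to $I_3$. By the Cauchy–Schwarz inequality and Theorem 2.1, with probability at least $1-2e^{-u}$,
$$\frac{I_3}{\pi m}\le\sum_{i\le n^{1/3}}|\lambda_i(K_n)-\lambda_i|\le n^{1/6}\sqrt{8u/n}.$$
Inserting the three bounds into (7) proves (2). □

**Corollary 3.1** (Minimax rate). *If $T$ has rank at most $d$, then*
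$$\mathbb E\|\hat\lambda-\lambda\|_1\le C_\gamma\Big(\sqrt{\frac d{n\log n}}+n^{-1/3+\gamma}\Big).$$
*For fixed $\eta>0$ and $d/\log d\le n\le d^{3-\eta}$, the minimax risk over all kernels and distributions with rank at most $d$ is of order $\sqrt{d/(n\log n)}$, with constants depending only on $\eta$.*

**Proof.** Integrate the tail bound (2) and use $\sum_i\sqrt{\lambda_i}\le\sqrt d$. In the stated range, the first term dominates when $\gamma$ is small enough. The lower bound is Theorem 2.2. □

For larger $n$, we take the better of this bound and the bound $O(\sqrt{d/n})$ for the sample eigenvalues. Thus the whole of Theorem 2.2 holds for arbitrary kernels and distributions. Corollary 3.1 also bounds the error in the Kernel PCA residuals $\sum_{i>j}\lambda_i$, for all $j$ simultaneously.

### 3.1 KERNELS OF INFINITE RANK

For radial basis functions in high dimensions, much of the trace may lie in eigenvalues that are too small to resolve. The next result shows that the rest of the spectrum can still be recovered, down to the level $1/(n\log n)$, with no assumption on rank or decay. A result of this kind for discrete distributions is due to (Valiant & Valiant, 2016).

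**Corollary 3.2.** *For $\theta>0$, let*
$$\hat\lambda_i^\theta=\theta+\frac1{\pi m}\operatorname{area}\{y:\ |y|^2>m\theta,\ \hat Q(y)>i-\tfrac12\}.$$
*Under Assumption 1,*
$$\mathbb E\sum_i\big|\hat\lambda_i^\theta-\max\{\lambda_i,\theta\}\big|\le C_\gamma\Big(\frac1{\sqrt{\theta\,n\log n}}+n^{-1/3+\gamma}\Big).$$

**Proof.** Repeat (7) on the region $|y|>r_0:=\sqrt{m\theta}$. Only the smoothing error needs a new bound. By (8), a disc of radius $r>r_0/2$ contributes at most $Cr^2/(r_0\sqrt L)$. A disc of radius $r\le r_0/2$ contributes at most
$$\pi r^2\int_{|v|>r_0/2}|\kappa_L(v)|\,dv\le\frac{Cr^2}{r_0\sqrt L}.$$
The squared radii sum to at most $m$, which gives the result. □

### 3.2 COVARIANCE MATRICES IN HIGH DIMENSIONS

We now return to the problem of (El Karoui, 2008) and (Kong & Valiant, 2017). Let $x\in\mathbb R^d$ have a finite second moment matrix $M=\mathbb E\,xx^\top$. An unknown mean can be removed by passing to $(x_{2i-1}-x_{2i})/\sqrt2$. We assume neither independence of the coordinates nor a bound on $\|M\|$.

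**Corollary 3.3** (Threshold for consistency). *Let $d\ge2$ and $\epsilon=\sqrt{d/(n\log n)}+n^{-1/4}$. There is an estimator $\hat\mu$ such that, for every distribution,*
$$\frac1d\,\mathbb E\sum_{i=1}^d|\hat\mu_i-\lambda_i(M)|\le C\sqrt\epsilon+\mathbb E\Big(\frac{\|x\|^2}d-\frac1{\sqrt\epsilon}\Big)_+ .$$
*Hence, if $n\log n/d\to\infty$, it is uniformly consistent over every class in which $\|x\|^2/d$ is uniformly integrable. If $n\log n/d\not\to\infty$, no estimator is uniformly consistent, even over centered distributions with $\|x\|^2=d$.*

**Proof.** Put $B=\epsilon^{-1/2}$ and $\phi(x)=x/\max\{\sqrt{Bd},\|x\|\}$. Then $M-Bd\,\Sigma$ is positive semidefinite, with trace $\mathbb E(\|x\|^2-Bd)_+$. By monotonicity of eigenvalues, this trace equals $\sum_i|\lambda_i(M)-Bd\lambda_i|$. Take $\hat\mu_i=Bd\,\hat\lambda_i$ and apply Corollary 3.1 with $\gamma=1/12$.

For the converse, let $x=\pm\sqrt d\,e_J$, with a uniform sign and an independent index $J$ of arbitrary law. This is the discrete problem. Along a subsequence with $n\log n=O(d)$, give the estimator $n'=\max\{n,\lceil d/\log d\rceil\}$ samples. Then $n'\log n'=O(d)$, and Theorem 2.2 bounds the risk away from zero. □

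**Remark 3.2.** *With independent coordinates and a bounded spectrum, the method of (Kong & Valiant, 2017) reaches a fixed accuracy with polynomially fewer than $d$ samples. Corollary 3.3 shows that without a model, a saving of exactly a factor $\log d$ remains.* ◁

## 4 CASE STUDY: KERNEL ENTROPY

In this section, we apply the cycle polynomial to the von Neumann entropy
$$H=\sum_i\lambda_i\log(1/\lambda_i).$$
For a normalized kernel, $e^H$ is the population Vendi score (Friedman & Dieng, 2023). The usual estimate is the entropy of $K_n$, studied in (Bach, 2023) and (Ospanov & Farnia, 2025). It is at most $\log n$, so it needs at least of order $d$ samples. We obtain the optimal rate with an estimator that does not use $d$.

For an entire function $a$, define
$$\mathcal Ca(x)=\sum_{j\ge0}a_j\frac{(-x)^j}{(j+1)!},\qquad \chi(s)=\sum_{j\ge0}\frac{(-s)^j}{((j+1)!)^2}=\frac{1-J_0(2\sqrt s)}s .$$
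Since $|J_0|\le1$ on the real line, $0\le\chi(s)\le2/s$ for $s>0$. With $\ell=1+\frac1{10}\log n$, let
$$\mathcal Ea=\int_0^\ell\big[\mathcal Ca(x)-a(0)\chi(mx)\big]\frac{dx}x,\qquad \hat H=\mathcal EA_n .$$

**Theorem 4.1.** *Under Assumption 1, if $T$ has rank at most $d$, where $d\ge2$, then*
$$\mathbb E(\hat H-H)^2\le C\Big[\Big(\frac d{n\log n}\Big)^2+\frac{\log^2d}n\Big].$$
*By Theorem 2.3, this is the minimax rate for all $n\ge d/\log d$.*

The proof needs the average effect of a deletion, in addition to the worst-case effect. We write $\operatorname{sd}(Y)=(\mathbb E|Y-\mathbb EY|^2)^{1/2}$, which is a seminorm.

**Lemma 3.** *If $T$ has rank at most $d$ and $\delta:=1-|1+z|^2>0$, then*
$$\operatorname{sd}(A_n(z))\le\frac2{\sqrt n}\min\Big\{1,\sqrt{\frac d{n\delta}}\Big\}.$$

**Proof.** Almost surely the $\phi_i$ lie in the range of $\Sigma$, so we may work in dimension at most $d$. Let $U_s=V_1\cdots V_s$, $U_0=I$, and $b_s=\mathbb E\|U_s\phi_{s+1}\|^2$. The factors are identically distributed contractions. Dropping the leftmost one shows that $1\ge b_0\ge b_1\ge\cdots$. By (4), exchangeability and the Efron–Stein inequality,
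$$\operatorname{sd}(S_t)^2\le t\,b_{t-1}\le\sum_{s<t}b_s .$$
Next,
$$V_iV_i^*=I+(2\operatorname{Re}z+|z|^2\|\phi_i\|^2)\phi_i\phi_i^*\preceq I-\delta\phi_i\phi_i^* .$$
Hence the Frobenius norms satisfy $\mathbb E\|U_{s+1}\|_F^2\le\mathbb E\|U_s\|_F^2-\delta b_s$. Summing over $s$ gives $\delta\sum_{s<t}b_s\le d$. So $\operatorname{sd}(S_t)^2\le\min\{n,d/\delta\}$ for $t\le n$, and (3) completes the proof. □

**Proof of Theorem 4.1.** *Approximation error.* We have $\mathcal CA(x)=\sum_i\lambda_i\chi(mx\lambda_i)$ and $A(0)=\sum_i\lambda_i$. Since $\chi(0)=1$, a change of variables gives, for $0<\lambda\le1$,
$$\int_0^\ell[\chi(mx\lambda)-\chi(mx)]\frac{dx}x=\log\frac1\lambda-\int_{m\ell\lambda}^{m\ell}\chi(s)\frac{ds}s .$$
The last integral lies between $0$ and $2/(m\ell\lambda)$. Therefore
$$|\mathcal EA-H|\le\frac{2d}{m\ell}\le\frac{Cd}{n\log n}. \tag{9}$$

*Decomposition of $\mathcal E$.* Write
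$$\mathcal Ea=\mathcal E_0a+\int_{1/n}^\ell\mathcal Ca(x)\frac{dx}x .$$
The disc defining $\|\cdot\|_D$ contains $\{|z|\le1/n\}$, so Cauchy's estimate gives $|a_j|\le n^j\|a\|_D$. For $0<x\le1/n$, it follows that $|\mathcal Ca(x)-a(0)|\le nx\|a\|_D$. In the same range, $|1-\chi(mx)|\le mx$. Also, $\int_{1/n}^\infty\chi(mx)\,dx/x\le4$. Together these give
$$|\mathcal E_0a|\le6\|a\|_D. \tag{10}$$

For $x>0$ and $0<\rho\le\frac12$, we claim that
$$\mathcal Ca(x)=-\frac1{2\pi\mathrm i\,x}\oint_{|z+\rho|=\rho}a(z)e^{-x/z}\,dz. \tag{11}$$
On a slightly larger concentric circle, this is the residue theorem at $z=0$. Whenever $|z+\rho|\ge\rho$ and $z\ne0$, we have $\operatorname{Re}(-1/z)\le1/(2\rho)$, so $|e^{-x/z}|\le e^{x/(2\rho)}$. Dominated convergence then gives (11).

Choose $\rho=\frac12\min\{x,1\}$. Then (11) gives $|\mathcal Ca(x)|\le Ce^x\|a\|_D$. With (10), this yields
$$|\mathcal Ea|\le C(\log n+e^\ell)\|a\|_D\le Cn^{1/10}\|a\|_D .$$
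By Lemma 1,
$$|\mathbb E\hat H-\mathcal EA|\le Cn^{-9/10}. \tag{12}$$

*Variance.* By (10) and Lemma 1, $\operatorname{sd}(\mathcal E_0A_n)\le C/\sqrt n$. On the contour $z=\rho(e^{\mathrm i\vartheta}-1)$, $0<\vartheta<2\pi$,
$$1-|1+z|^2=4\rho(1-\rho)\sin^2(\vartheta/2)\ge2\rho\sin^2(\vartheta/2).$$
Lemma 3 and the inequality $\min\{1,v\}\le\min\{1,\sqrt v\}$ give
$$\operatorname{sd}(A_n(z))\le\frac2{\sqrt{n\sin(\vartheta/2)}}\min\Big\{1,\Big(\frac d{n\rho}\Big)^{1/4}\Big\}.$$
This bound is integrable in $\vartheta$. By (11) and Minkowski's inequality,
$$\operatorname{sd}(\mathcal CA_n(x))\le\frac C{\sqrt n}\begin{cases}\min\{1,(d/(nx))^{1/4}\},&x\le1,\\ e^x(d/n)^{1/4},&x\ge1.\end{cases}$$
We integrate against $dx/x$ over $[1/n,\ell]$, and use $\int_1^\infty\min\{1,(d/s)^{1/4}\}\,ds/s=\log d+4$. The result is
$$\operatorname{sd}(\hat H)\le\frac C{\sqrt n}\Big(\log d+\big(d/n^{3/5}\big)^{1/4}\Big)\le C\Big(\frac{\log d}{\sqrt n}+\frac d{n^{11/10}}\Big),$$
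where the last step uses $v^{1/4}\le1+v$. Combining this with (9) and (12) proves the theorem. □

## 5 CONCLUDING REMARKS

The eigenvalues of a kernel matrix are concentrated because each sample has a limited effect on them, but their bias depends on the whole distribution. A product of rank-one perturbations keeps the limited effect of each sample, and its mean depends only on the population spectrum. As a result, estimating the spectrum or the entropy for an arbitrary bounded kernel has the same minimax rates as for a discrete distribution. Of order $d/\log d$ samples are necessary and sufficient for a small fixed accuracy.

The entropy rate and the threshold for consistency are sharp up to constants, as is the rate for the spectrum when $n\le d^{3-\eta}$. For larger $n$, our bounds for the spectrum match only up to a factor $n^\gamma$, as in Theorem 2.2. We have not optimized the constants or studied the numerical behavior of the estimators.
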